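\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,bm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bb}{\bm{\beta}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}

\title{On the Existence of Posterior Means Under Cauchy Priors for Logistic Regression: A Proof by Half Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In logistic regression with independent Cauchy priors, separation in the data can leave a coefficient without a posterior mean. \citet{GLM} proved that this happens exactly when the corresponding predictor is a solitary separator. We give a self-contained proof of their theorem that takes two short paragraphs. When the predictor is not a solitary separator, the absolute coefficient times the likelihood has two linear upper bounds, one in that coefficient and one in the others. Their geometric mean is integrable, because the bounds are independent and the Cauchy distribution has a finite moment of order $1/2$. No region of integration is split and no tail probability is estimated. The same idea handles other link functions and other independent priors. It also shows that all posterior means exist under a multivariate Cauchy prior when separation is only quasicomplete, a case that \citet{GLM} left open.
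\end{abstract}

\section{Introduction}

In binary regression, the data are separated when some hyperplane has the successes on one side and the failures on the other, with points on the hyperplane allowed. The likelihood then fails to decay in certain directions. Finite maximum likelihood estimates can fail to exist \citep{AA}, and improper priors can give improper posteriors \citep{CS,SLS}. A widely used remedy, due to \citet{Gelman}, is to give the coefficients independent Cauchy priors. The posterior is then proper, but it may inherit the prior's lack of a mean.

\citet{GLM} determined when it does: the coefficient $\beta_j$ has a posterior mean unless the $j$th predictor separates the data by itself. Nearly all the work lies in proving that the mean exists. Their proof bounds the likelihood by the factor of one observation, and splits the space of the other coefficients along a hyperplane that moves with $\beta_j$. On one side the likelihood is exponentially small. On the other side they change variables, identify the law of a linear combination of Cauchy variables through its characteristic function, and estimate its tail. A separate argument, involving the intercept and the rank of the design, ensures that this combination is not degenerate.

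\citet{KE} recently obtained a second proof, as a corollary of a much more precise theorem that identifies all finite posterior moments under independent priors with polynomial tails. They decompose the parameter space into simplicial cones and apply a power-counting criterion on each cone. They also report related first-moment criteria by \citet{PP} and \citet{Astutik}. We know these last two papers only at second hand, so our comparisons are with the two proofs just described.

In this article we replace these estimates by one pointwise inequality. If the $j$th predictor does not separate the data by itself, then for some constant $K$ the likelihood $L$ satisfies
\begin{equation}\label{eq:idea}
|\beta_j|\,L(\bb)\le \min\Big\{|\beta_j|,\ K\Big(1+\sum_{r\ne j}|\beta_r|\Big)\Big\}.
\end{equation}
A minimum is at most the geometric mean, and the two square roots are independent and integrable under the prior. Hence the posterior mean exists. Bounding a minimum by a geometric mean is a standard device, and the use of a single observation to control the likelihood comes from \citet{GLM}, as does the argument for the converse. Our contribution is to bound the product $|\beta_j|L$, rather than $L$, in the form \eqref{eq:idea}, after which half moments finish the proof.

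Section 2 fixes notation and states the theorem and two extensions. Section 3 discusses what the proof does and does not use. All proofs are in the Appendix, where parts A and B contain the entire proof of the main theorem.

\section{Existence of Posterior Means Under Cauchy Priors}

In this section we first express separation through signed covariate vectors. We then state the main theorem, and finally turn to other links and priors.

The data are binary responses $\by=(y_1,\ldots,y_n)^T$ and an $n\times p$ design matrix with rows $\bx_i^T$ and columns $\bX_j$. Its rank is unrestricted, and an intercept is required only in Theorem \ref{th:multi}. In the logistic model the responses are independent given $\bb\in\mathbb{R}^p$, with success probabilities $f(\bx_i^T\bb)$, where $f(t)=e^t/(1+e^t)$. Put $\bz_i=(2y_i-1)\bx_i$, with entries $z_{ij}$. Since $1-f(t)=f(-t)$, the likelihood is
\[
L=L(\bb)=\prod_{i=1}^n f(\bz_i^T\bb),\qquad 0<L\le 1.
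\]
Let $E_0$ denote expectation under a proper prior. Then $0<E_0(L)\le1$ and
\[
E(|\beta_j|\mid\by)=E_0(|\beta_j|L)/E_0(L).
\]
As in \citet{GLM}, the posterior mean is said to exist when this quantity is finite. Thus $E(\beta_j\mid\by)$ exists if and only if $E_0(|\beta_j|L)<\infty$.

\subsection{A Brief Review of Separation}

A nonzero vector $\ba\in\mathbb{R}^p$ separates the data if $\bz_i^T\ba\ge0$ for all $i$. The separation is complete if every inequality is strict, and quasicomplete otherwise. These notions go back to \citet{AA}; we use them in the form adopted by \citet{GLM}.

\begin{definition}[\citealp{GLM}]
Call $\bX_j$ a solitary separator if the data are separated by a vector whose only nonzero entry is the $j$th.
\end{definition}

Equivalently, there is a sign $s\in\{-1,1\}$ with $sz_{ij}\ge0$ for all $i$. So $\bX_j$ is not a solitary separator precisely when $z_{1j},\ldots,z_{nj}$ include both a positive and a negative number.

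\subsection{Existence of Posterior Means Under Independent Cauchy Priors}

Write $C(\mu,\sigma)$ for the Cauchy distribution with density $\sigma/[\pi\{\sigma^2+(t-\mu)^2\}]$, where $\sigma>0$. This density is bounded and of exact order $t^{-2}$ as $t\to\pm\infty$. Hence a coefficient $\beta_r$ with a Cauchy prior satisfies
\begin{align}
E_0\{\max(\beta_r,0)\}=E_0\{\max(-\beta_r,0)\}&=\infty,\label{eq:first}\\
E_0(|\beta_r|^{1/2})&<\infty.\label{eq:half}
\end{align}
We use no other property of the univariate Cauchy distribution.

\begin{theorem}[\citealp{GLM}, Theorem 1]\label{th:main}
Consider logistic regression with independent priors $\beta_r\sim C(0,\sigma_r)$, $r=1,\ldots,p$. For every $j$, the posterior mean $E(\beta_j\mid\by)$ exists if and only if $\bX_j$ is not a solitary separator.
\end{theorem}

Necessity is proved in Appendix \ref{app:nec} and sufficiency in Appendix \ref{app:suf}.

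\begin{remark}
The proof applies word for word to any independent priors satisfying \eqref{eq:first} and \eqref{eq:half}. These include Cauchy priors with arbitrary locations, and mixtures of a Cauchy distribution with a point mass at zero.
\end{remark}

\begin{remark}
In this generality, the exponent $1/2$ in \eqref{eq:half} cannot be lowered.
\end{remark}

A toy example illustrates both the proof and the second remark. Take $\bx_1=(1,1)^T$, $y_1=0$ and $\bx_2=(1,2)^T$, $y_2=1$. The data are completely separated, but neither column is a solitary separator. Inequality \eqref{eq:idea} reads $|\beta_2|L\le\min(|\beta_2|,1+|\beta_1|)$. Under Cauchy priors both terms in the minimum have infinite mean, while their geometric mean has finite mean. Now use independent Student-$t$ priors with $1/2$ degree of freedom, which have all absolute moments of positive order below $1/2$. On the region $1<\beta_2<-\beta_1<2\beta_2$ we have $L\ge1/4$, and the prior density is at least a positive multiple of $\beta_2^{-3}$. The slice at $\beta_2=t$ has length $t$, so $E_0(|\beta_2|L)$ is at least a positive multiple of $\int_1^\infty t\cdot t\cdot t^{-3}\,dt=\infty$. This divergence is also an instance of Theorem 3.1 of \citet{KE}.

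\subsection{Extensions of the Theoretical Result}

The results in this subsection play no part in the proof of Theorem \ref{th:main}. Suppose first that the success probabilities are $F(\bx_i^T\bb)$, for a nondecreasing inverse link $F:\mathbb{R}\to(0,1)$. Define
\[
H(t)=F(-t)+1-F(t),\qquad t\ge0.
\]

\begin{theorem}\label{th:link}
In this model, give the coefficients independent proper priors, and fix $j$.
\begin{itemize}
\item[(1)] If $\bX_j$ is a solitary separator and $\beta_j$ satisfies \eqref{eq:first}, then $E(\beta_j\mid\by)$ does not exist.
\item[(2)] If $\bX_j$ is not a solitary separator, every coefficient satisfies \eqref{eq:half}, and
\begin{equation}\label{eq:link}
E_0\{|\beta_j|\,H(\epsilon|\beta_j|)\}<\infty\quad\text{for all }\epsilon>0,
\end{equation}
then $E(\beta_j\mid\by)$ exists.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:link}. For centered Cauchy priors, \eqref{eq:link} is the link condition in Theorem 2 of \citet{GLM}, so that theorem is a special case. Condition \eqref{eq:link} holds for every proper prior when
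\begin{equation}\label{eq:M}
M=\sup_{t\ge0}\,tH(t)<\infty.
\end{equation}
By Markov's inequality, this is so whenever $F$ is a distribution function with a finite first absolute moment. In particular we recover their Corollary 1, on logit and probit links with $C(\mu_r,\sigma_r)$ priors.

Square roots are also useful without independence. Consider the multivariate Cauchy prior with location $\bm{\mu}$ and positive definite scale matrix $\bm{\Sigma}$,
\begin{equation}\label{eq:multi}
p(\bb)\propto\{1+(\bb-\bm{\mu})^T\bm{\Sigma}^{-1}(\bb-\bm{\mu})\}^{-(p+1)/2}.
\end{equation}
Theorem 3 of \citet{GLM} shows that all posterior means exist when there is no separation, and that none exists under complete separation. The remaining case was left open there, and we are not aware of a later solution.

\begin{theorem}\label{th:multi}
Consider logistic or probit regression with an intercept, under the prior \eqref{eq:multi}. For every $j$, the posterior mean $E(\beta_j\mid\by)$ exists if and only if the data are not completely separated.
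\end{theorem}

The proof is in Appendix \ref{app:multi}.

\section{Discussion}

We have derived the solitary separator criterion from the monotonicity of $f$, the inequality $t\le e^t$, prior independence, and the two moment facts \eqref{eq:first} and \eqref{eq:half}. The half moment of the $j$th coefficient and the half moments of the others together supply the one full moment that is needed.

Compared with the proof of \citet{GLM}, the moving partition, the change of variables, the stability of the Cauchy law and the tail estimate have all gone. So has the argument for nondegeneracy, and with it the assumptions on the intercept and the rank. Since the bound \eqref{eq:idea} does not involve the prior, nonzero prior locations need no separate calculation. Compared with the proof of \citet{KE}, neither polyhedral geometry nor power counting is needed. Their analysis remains the appropriate one for exact tail indices and posterior variances, which depend on several predictors jointly and are not determined by \eqref{eq:idea}.

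\section*{Appendix: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

Appendices \ref{app:nec} and \ref{app:suf} prove the two directions of Theorem \ref{th:main}, and rely on no outside result. Appendices \ref{app:link} and \ref{app:multi} prove the extensions.

\subsection{Proof of the Necessary Condition for Theorem \ref{th:main}}\label{app:nec}

This direction is the argument of \citet[Appendix A]{GLM}, in our notation.

\begin{proof}
Suppose $sz_{ij}\ge0$ for all $i$, where $s=\pm1$. Let $\bb^0$ be $\bb$ with its $j$th entry set to zero. When $s\beta_j>0$ we have $\bz_i^T\bb\ge\bz_i^T\bb^0$ for all $i$, so $L(\bb)\ge L(\bb^0)>0$. Since $\beta_j$ and $\bb^0$ are independent, \eqref{eq:first} gives
\[
E_0(|\beta_j|L)\ge E_0\{\max(s\beta_j,0)\}\;E_0\{L(\bb^0)\}=\infty.\qedhere
\]
\end{proof}

\subsection{Proof of the Sufficient Condition for Theorem \ref{th:main}}\label{app:suf}

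\begin{proof}
Suppose $z_{1j},\ldots,z_{nj}$ take both signs. Given $\bb$, choose $i$ with $z_{ij}\ne0$ and $z_{ij}\beta_j\le0$. From $t\le e^t$ and $L\le f(\bz_i^T\bb)\le e^{\bz_i^T\bb}$ we get $(-\bz_i^T\bb)L\le e^{-\bz_i^T\bb}L\le1$. As $L\le1$, it follows that
\[
|z_{ij}|\,|\beta_j|L=\Big(-\bz_i^T\bb+\sum_{r\ne j}z_{ir}\beta_r\Big)L\le1+\sum_{r\ne j}|z_{ir}|\,|\beta_r|.
\]
There are finitely many choices of $i$, so a constant $K$ depending only on the data satisfies
\[
|\beta_j|L\le K\Big(1+\sum_{r\ne j}|\beta_r|\Big)\quad\text{for all }\bb.
\]
Multiply this by $|\beta_j|L\le|\beta_j|$ and take square roots, using $\sqrt{a+b}\le\sqrt a+\sqrt b$:
\[
|\beta_j|L\le K^{1/2}\,|\beta_j|^{1/2}\Big(1+\sum_{r\ne j}|\beta_r|^{1/2}\Big).
\]
The last two factors are independent under the prior, and each has finite mean by \eqref{eq:half}. Hence $E_0(|\beta_j|L)<\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{th:link}}\label{app:link}

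For links satisfying \eqref{eq:M}, the preceding proof needs only a change of constant. To reach the weaker condition \eqref{eq:link}, we combine the square root with a dichotomy like that of \citet[Appendices B and C]{GLM}.

\begin{proof}
Now $L=\prod_i f_i(\bz_i^T\bb)$, where $f_i(t)=F(t)$ if $y_i=1$ and $f_i(t)=1-F(-t)$ if $y_i=0$. Each $f_i$ is nondecreasing with values in $(0,1)$, so Appendix \ref{app:nec} proves (1) unchanged.

For (2), note that $f_i(-t)\le H(t)$ for $t\ge0$. Let $2\epsilon$ be the smallest nonzero number among $|z_{1j}|,\ldots,|z_{nj}|$. Put $m=\max_{i,r}|z_{ir}|$ and $S=m\sum_{r\ne j}|\beta_r|$. With $i$ chosen as in Appendix \ref{app:suf}, we have $\bz_i^T\bb\le S-2\epsilon|\beta_j|$. If $S\le\epsilon|\beta_j|$, then $L\le H(\epsilon|\beta_j|)$. Otherwise $|\beta_j|\le(|\beta_j|S/\epsilon)^{1/2}$. In either case
\[
|\beta_j|L\le|\beta_j|H(\epsilon|\beta_j|)+(m/\epsilon)^{1/2}|\beta_j|^{1/2}\sum_{r\ne j}|\beta_r|^{1/2}.
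\]
The right side has finite prior mean by \eqref{eq:link}, \eqref{eq:half} and independence.
\end{proof}

\subsection{Proof of Theorem \ref{th:multi}}\label{app:multi}

We use the theorem of \citet{Gordan}: if no $\ba$ satisfies $\bz_i^T\ba>0$ for all $i$, then $\sum_i\lambda_i\bz_i=\mathbf{0}$ for some $\lambda_i\ge0$, not all zero. The case of complete separation follows \citet[Appendix F]{GLM}, rewritten in polar coordinates.

\begin{proof}
The density \eqref{eq:multi} lies between two positive multiples of $(1+\|\bb\|)^{-(p+1)}$. Write $\bb=\rho\bu$, with $\rho>0$ and $\bu$ on the unit sphere $\mathbb{S}$, and let $d\bu$ denote surface measure.

Suppose the data are completely separated. The cone $\mathcal{C}=\{\bb:\bz_i^T\bb>0\text{ for all }i\}$ is then open and nonempty, and $L\ge2^{-n}$ on it. For some $c>0$,
\[
E_0(|\beta_j|L)\ge c\int_0^\infty\frac{\rho^{p}}{(1+\rho)^{p+1}}\,d\rho\int_{\mathbb{S}\cap\mathcal{C}}|u_j|\,d\bu=\infty,
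\]
because the first integral diverges and the second is positive.

Suppose they are not completely separated. Take the $\lambda_i$ from Gordan's theorem, scaled so that $\lambda_k=1$ for some $k$. The intercept ensures that $\bz_k\ne\mathbf{0}$. Both links satisfy \eqref{eq:M}, and $f_i(-t)\le H(t)$ for $t\ge0$, so $(-\bz_i^T\bb)L\le M$ for all $i$ and $\bb$. Since $\bz_k=-\sum_{i\ne k}\lambda_i\bz_i$, this bounds $(\bz_k^T\bb)L$ on both sides:
\[
|\bz_k^T\bb|\,L\le M\sum_i\lambda_i.
\]
Thus $L\le L^{1/2}\le(M\sum_i\lambda_i)^{1/2}|\bz_k^T\bb|^{-1/2}$, and for some $c'<\infty$,
\[
E_0(\|\bb\|L)\le c'\int_0^\infty\frac{\rho^{p-1/2}}{(1+\rho)^{p+1}}\,d\rho\int_{\mathbb{S}}|\bz_k^T\bu|^{-1/2}\,d\bu.
\]
The first integral is finite, since its integrand is bounded and is $O(\rho^{-3/2})$ at infinity. By polar coordinates, the second is a positive multiple of $E(|\bz_k^T\mathbf{G}|^{-1/2})$, where $\mathbf{G}$ is standard normal in $\mathbb{R}^p$. This expectation is finite because $\bz_k^T\mathbf{G}$ has a bounded density and $|t|^{-1/2}$ is integrable near zero.
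\end{proof}

\begin{thebibliography}{9}

\bibitem[Albert and Anderson(1984)]{AA}
Albert, A. and Anderson, J.~A. (1984).
``On the Existence of Maximum Likelihood Estimates in Logistic Regression Models.''
{\em Biometrika}, 71(1): 1--10.

\bibitem[Astutik et~al.(2025)]{Astutik}
Astutik et~al. (2025).
Work on a binomial dissimilarity model, as cited in Karaku\c{s} and Ey\"upo\u{g}lu (2026, Section 1).

\bibitem[Chen and Shao(2001)]{CS}
Chen, M.-H. and Shao, Q.-M. (2001).
``Propriety of Posterior Distribution for Dichotomous Quantal Response Models.''
{\em Proceedings of the American Mathematical Society}, 129(1): 293--302.

\bibitem[Gelman et~al.(2008)]{Gelman}
Gelman, A., Jakulin, A., Pittau, M., and Su, Y. (2008).
``A Weakly Informative Default Prior Distribution for Logistic and Other Regression Models.''
{\em The Annals of Applied Statistics}, 2(4): 1360--1383.

\bibitem[Ghosh et~al.(2018)]{GLM}
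Ghosh, J., Li, Y., and Mitra, R. (2018).
``On the Use of Cauchy Prior Distributions for Bayesian Logistic Regression.''
{\em Bayesian Analysis}, 13(2): 359--383. arXiv:1507.07170.

\bibitem[Gordan(1873)]{Gordan}
Gordan, P. (1873).
``Ueber die Aufl\"osung linearer Gleichungen mit reellen Coefficienten.''
{\em Mathematische Annalen}, 6: 23--28.

\bibitem[{Karaku\c{s} and Ey\"upo\u{g}lu(2026)}]{KE}
Karaku\c{s}, O. and Ey\"upo\u{g}lu, C. (2026).
``Posterior Tail Indices and the Existence of Posterior Moments in Binary Regression under Separation.''
arXiv:2612.22195.

\bibitem[Pham and Pham(2021)]{PP}
Pham, H.~T.~T. and Pham, H. (2021).
``On the Existence of Posterior Mean for Bayesian Logistic Regression.''
{\em Monte Carlo Methods and Applications}, 27.

\bibitem[Speckman et~al.(2009)]{SLS}
Speckman, P.~L., Lee, J., and Sun, D. (2009).
``Existence of the MLE and Propriety of Posteriors for a General Multinomial Choice Model.''
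{\em Statistica Sinica}, 19: 731--748.

\end{thebibliography}

\end{document}
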